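# The Cost of Determinism for the WeightedSpringyFocus Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

The WeightedSpringyFocus constraint groups the high values of a sequence into few intervals of small total length. It has a non-deterministic automaton of polynomial size. We determine the cost of removing this non-determinism. On $n$ variables, without auxiliary variables and in the worst case over the parameters, the smallest deterministic automaton has $2^{\Theta(n(\log\log n)^2/\log n)}$ states. The lower bound also holds for unambiguous automata, under every variable order. Counting the solutions within given domains is #P-complete, even if each interval may hold only one low value. It is polynomial if the maximum interval length is fixed.

## 1 Introduction

Automata are a standard way to specify global constraints [Pesant, 2004; Beldiceanu et al., 2004]. A deterministic automaton gives more than a propagator. It can be complemented, unfolded into a decision diagram, and used to count solutions for branching heuristics [Pesant et al., 2012]. We study automata for the Focus constraint [Petit, 2012] and its three generalizations [Narodytska et al., 2013; 2016]. The most general one is defined on $X=[x_0,\dots,x_{n-1}]$ as follows.

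**Definition 1** ([Narodytska et al., 2013]). Let $0<h<len-1$ and $len\le n$. WeightedSpringyFocus$(X,y_c,len,h,k,z_c)$ holds iff some set of disjoint intervals of indices satisfies these conditions:

1. There are at most $y_c$ intervals, of total length at most $z_c$.
2. Every variable with a value greater than $k$ lies in an interval.
3. Each interval has length at most $len$, holds at most $h$ values $\le k$, and starts and ends with a value greater than $k$.

The intervals may be read as rentals of a machine, with at most $h$ idle days in each. SpringyFocus drops the bound $z_c$, WeightedFocus forbids idle days, and Focus does both. These three have deterministic automata of polynomial size. Indeed, extending each interval greedily minimizes their number, and without idle days the total length is the number of high values.

For WeightedSpringyFocus, Narodytska et al. give an $O(n\max(z_c))$ propagator and an automaton with a few counters. The automaton guesses whether to cover each low value, and they note that solvers lacked the non-deterministic cost-Regular constraint needed to run it. *Can the guess be avoided?*

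Only comparisons with $k$ matter, so we view an instantiation as a word in $\{0,1\}^n$, where 1 is a high value. We fix $y_c=y$ and $z_c=z$ in $[0,n]$. An *automaton for the constraint* reads the $n$ letters in a fixed order, and nothing else, and accepts iff they form a solution. It is *unambiguous* if no word has two accepting runs. Logarithms are binary, and
$$\varphi(n)=\frac{n(\log\log n)^2}{\log n}.$$

**Theorem 1.**
(a) For all $len,h,y,z$, WeightedSpringyFocus has a deterministic automaton with $2^{O(\varphi(n))}$ states that reads $X$ from left to right.
(b) For every large $n$ there are $len,h,y,z$ such that, in every variable order, every unambiguous automaton for the constraint has $2^{\Omega(\varphi(n))}$ states.

The same tight bound follows for ordered decision diagrams. Adding a constant number of counters of polynomial range does not change it.

**Theorem 2.** Given $len$, $y$, $z$ and domains $D(x_i)\subseteq\{0,1\}$, counting the solutions is #P-complete under Turing reductions, for each fixed $h\ge1$. For any $h$, it can be done in time $n^{O(len)}$.

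Exponential gaps between representations are known for grammar constraints [Katsirelos et al., 2009], and some pseudo-Boolean constraints need exponential diagrams in every order [Abío et al., 2012]. We know of no earlier such bound for the Focus family, and of no result on counting its solutions. We use the path-swapping and Lagrangian arguments of Aggarwal et al. [1994], and the rank method of Schmidt [1978]. Lemmas 4 and 7 adapt the trade-off between depth and weight of trees on a line due to Dinitz et al. [2008]. Proofs of the technical lemmas are in the Appendix.

## 2 Covers

For a word $w$, let $w[s,e)=w_s\cdots w_{e-1}$. The interval $[s,e)$ is *admissible* if it has length at most $len$ and at most $h$ zeros. Let $\ell(e)$ be the least $s$ such that $[s,e)$ is admissible. A *gap* is the maximal, possibly empty, run of zeros that follows a 1.

**Definition 2.** A *$q$-cover* of $w[0,a)$ is a sequence $0\le s_1\le e_1\le\dots\le s_q\le e_q\le a$ such that the intervals $[s_i,e_i)$ are admissible and contain all ones of $w[0,a)$. Its *gain* is $a-\sum_i(e_i-s_i)$. We use three quantities.

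1. $G_q(a)$ is the largest gain of a $q$-cover of $w[0,a)$, or $-\infty$ if there is none.
2. $W_q(a)=\max_{b\ge a}G_q(b)$.
3. $R_q$ is the largest $a$ with $G_q(a)$ finite, and $R_{-1}=-1$.

Empty intervals can be dropped and zeros trimmed from the ends of the others. Hence $w$ is a solution iff $G_y(n)\ge n-z$. Covers can be truncated, so $G_q(a)$ is finite for all $a\le R_q$. We reach $R_q$ from $R_{q-1}$ by taking the longest admissible interval and then skipping zeros.

**Lemma 1** (recurrence). If $q\ge1$ and $a>R_{q-1}$, then
$$W_q(a)=\max\{W_{q-1}(\ell(e))+b-e \;:\; [e,b)\text{ is a gap and } b\ge a\}.$$
Each of these gaps has $e>R_{q-1}$.

**Lemma 2** (exchange). For each $a$, $G_q(a)$ is concave in $q$ where it is finite. The drop $\Delta_q(a)=W_q(a)-W_q(a+1)$, defined when $a<R_q$, is non-increasing in $q$.

## 3 Deterministic Automata

We first show what an automaton has to remember, using the smallest legal parameters.

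**Example 1.** Let $len=3$ and $h=1$. The word $(101)^j$ needs $j$ intervals. With $j$ intervals the total length is $3j$, and with one more it falls to $2j$. For a partition $\mu_1\ge\mu_2\ge\cdots$ of $m=\lfloor n/15\rfloor$, concatenate the words $(101)^{\mu_i}00$ and pad with zeros to length $5m$. With $m+i$ intervals, $0\le i\le m$, the least total length of this prefix is $3m-(\mu_1+\dots+\mu_i)$.

Take $y=4m$ and $z=6m$. A suffix of $3m-i$ runs of one to three ones, separated by $00$, leaves $m+i$ intervals for the prefix. It can leave any total length in $[2m,3m]$. Such suffixes distinguish all partitions of $m$, so a left-to-right deterministic automaton needs $2^{\Omega(\sqrt n)}$ states.

Example 1 suggests storing partitions. We store one for each useful starting point of the current interval.

**Signatures.** Let $u$ be a prefix of length $m\le n$. In this section, all quantities are computed in the word $u$.

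**Definition 3.** A position $a\in[\ell(m),m]$ is a *corner* if $a=m$, or if $W_q(a)>W_q(a+1)$ for some $q$. The *signature* of $u$ lists each corner $a$, the number of zeros in $u[a,m)$, and the values $W_q(a)$ for all $q$.

**Lemma 3.** Prefixes with the same signature have the same completions to solutions.

*Proof.* Consider the covers of $uv$. Among those with no interval crossing position $m$, the best gain depends only on $v$ and the values $W_q(m)$.

Otherwise an interval $[s,e)$ crosses $m$ and follows $q$ other intervals. Replace $s$ by the largest $a\in[s,m]$ with $G_q(a)=W_q(s)$, and cover $u[0,a)$ optimally. The gain does not decrease, and $a$ is a corner. Conversely, if $a$ is a corner and $[a,e)$ is admissible, then $q+1$ intervals reach $e$ with gain $W_q(a)$. The signature and $v$ determine whether $[a,e)$ is admissible. They therefore determine the best gain of a $y$-cover of $uv$. ∎

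**Counting signatures.** There are only $n+1$ prefixes without a 1, so assume that $u$ contains one. Let $T\ge1$ be least with $R_T=m$. *Layer $t$* is the set of positions $(R_{t-1},R_t]$. Every interval of length at most $h+1$ that starts with a 1 is admissible, so $T\le n/(h+1)+1$.

We have $\ell(m)>R_{T-2}$, since otherwise $T-1$ intervals would cover $u$. Call a corner *ordinary* if it is neither $R_{T-1}$ nor $m$. For an ordinary corner $a$, both $a$ and $a+1$ lie in one layer $t\in\{T-1,T\}$. Its *height* is $\Delta_t(a)$, which is positive by Lemma 2. It is *low* if its height is at most $\sqrt n$.

**Lemma 4.** The number of corners is $O(\sqrt{n(h+1)})$. The total height of the low corners is $O(n\log(T+1)/\log n)$.

*Proof of Theorem 1(a).* By Lemma 3 and the Myhill–Nerode theorem, it suffices to encode a signature in $O(\varphi(n))$ bits.

By Lemma 2, the successive drops at a corner $a<m$ form an integer partition. At $m$ we use the partition formed by the increments $W_{q+1}(m)-W_q(m)$, $q\ge T$, whose size is at most $n$. These partitions and the numbers $T$, $R_{T-1}$, $W_{T-1}(R_{T-1})$ and $W_T(m)$ determine $W_q(a)$ at every corner.

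For a fixed $q$ with $\ell(m)\le R_q$, the drops at the corners sum to
$$W_q(\ell(m))-W_q(R_q)\le W_{q+1}(m)-W_q(R_q).$$
Only $q\ge T-1$ contribute, and $R_q=m$ for $q\ge T$. The sum over $q$ telescopes, so all drops at corners total at most $n$.

Suppose there are $K$ corners. Their positions and zero counts are monotone sequences, which take $O(K\log(2+n/K))$ bits. For any $\eta>0$, the number of $K$-tuples of partitions of total size at most $2n$ is at most
$$\exp(2n\eta)\prod_{j\ge1}(1-\exp(-j\eta))^{-K}\le\exp\left(2n\eta+\frac{K\pi^2}{6\eta}\right).$$
Taking $\eta=\sqrt{K/n}$ shows that $O(\sqrt{Kn})$ bits suffice for the whole signature.

**Case 1.** Suppose $h+1\le n/\log^4n$. Lemma 4 gives $K=O(n/\log^2n)$, so $O(n/\log n)$ bits suffice.

**Case 2.** Otherwise $T\le\log^4n+1$, and the low corners have total height $M=O(n\log\log n/\log n)$. At most $\sqrt n+2$ corners are not low, and their partitions take $O(n^{3/4})$ bits.

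At a low corner of height $d$, the conjugate partition is a list of $d$ positive integers. Together these lists contain $M$ positive integers of sum at most $n$. They take $\log\binom nM$ bits, plus $O(M+K)$ bits to separate them and mark the low corners. As $K\le M+\sqrt n+2$, the total is $O(\varphi(n))$. ∎

We always have $K\le len+1$. For fixed $len$, the bound $O(\sqrt{Kn})$ thus gives $2^{O(\sqrt n)}$ states, which matches Example 1.

## 4 Unambiguous Automata

For the lower bound we build words from rows, with one interval available per row. Lemma 1 then acts one row at a time.

**Rows and profiles.** A *row* of width $d$ is a word $p$ of length $d$ with $p_0=1$. Its *columns* are the positions $1,\dots,d$. A *profile* is a non-increasing function on the columns. The row maps a profile $F$ to
$$(pF)(c)=\max\{F(e)+b-e\;:\;[e,b)\text{ is a gap of }p\text{ and }b\ge c\}.\tag{1}$$
We have $pF\ge F$, and only non-empty gaps can raise a value. In particular, $1^d$ changes nothing.

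Write $H=h+1$ and $L=len$. We use two kinds of rows. Intervals are limited by $h$ in the first kind and by $len$ in the second.

**Definition 4.** A *stack* is a word made of elastic rows followed by rigid rows. One of the two kinds may be absent.

1. An *elastic* row has width $H$. Each letter is written as a *block*: 0 as $0$, and 1 as $1^j0$ with any $j\ge1$. Any $H$ consecutive blocks of the stack have total length at most $L$.
2. A *rigid* row has width $L$ and at most $h$ zeros, and is written unchanged. The first rigid row, the last one, and at least one of any two consecutive ones equal $1^L$.
3. If both kinds occur, then $L=\rho H$ for an integer $\rho\ge2$, and the last elastic row is written $(1^{\rho-1}0)^H$.

The *profile of the stack* is obtained by applying its rows in order to the zero profile. When passing from elastic to rigid rows, we replace $F$ by $c\mapsto F(\lceil c/\rho\rceil)$.

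**Lemma 5.** Let $u$ be a stack with profile $F$ and $t$ rows, of which $\varepsilon$ are elastic. In any word $w$ starting with $u1$, we have $R_t=|u|$. Moreover, $W_t(a)=\varepsilon+F(c)$ whenever $w_{a-1}$ lies in the $c$th block of the last row (or is its $c$th letter, if the row is rigid).

**Lemma 6** (gluing). Let $u,v$ be stacks with profiles $F,F'$ and $t,t'$ rows, of which $\varepsilon$ in total are elastic. Suppose their last rows are both rigid, or both elastic and of written length at most $L/2$. Let $d$ be the width of these rows, and $\bar v$ the reversal of $v$. The best gain of a $(t+t'+1)$-cover of $u1\bar v$ is $\varepsilon$ plus the *score*
$$\max_{1\le c\le d}\bigl(F(c)+F'(d+1-c)\bigr).$$

We need profiles with many steps. Divide the columns $1,\dots,H$ into *cells* $(c',c]$. The *staircase of slope $\theta$* takes the value $\theta(H-c)$ on the cell $(c',c]$.

**Lemma 7** (staircases). Let $H\ge16$ be a power of two and $r\ge2$ an integer. Start from the zero profile.
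(a) With $\log H-3$ rows we can obtain the staircase of slope $1/2$ whose cells have width 8.
(b) With at most $8(r+1)\log H/\log r$ rows we can obtain a staircase of slope $r$ with fewer than $H$ cells, whose cells of width at most $r+1$ contain at least $3H/4$ columns.

*Proof of Theorem 1(b).* Let $r=\lfloor(\log n)^{1/5}\rfloor$, and let $H$ be the largest power of two not exceeding $n\log r/(1000\,r\log n)$. Set
$$L=r^3H,\quad P=r(r+1),\quad n'=\lfloor n/8\rfloor,\quad Y=\lceil n'/H\rceil+1,\quad y=2Y,\quad z=2n'.$$
These parameters do not depend on the variable order. Note that $rH\log r=\Theta(\varphi(n))$.

**Budgets.** A *core* is a word of length $n'$. For any $0\le y_0\le Y$ and $0\le z_0\le n'$, there is a fixed tail that completes a core to a solution iff the core has a $y_0$-cover of total length at most $z_0$.

The tail has $y-y_0$ runs of ones. Their lengths lie in $[1,L]$ and sum to $z-z_0$, which is possible since $2Y\le n'$ and $2n'\le YL$. Each run is preceded by $H$ zeros, which no admissible interval can cross. Core and tail have length at most $5n'+4H\le n$, and we pad with zeros.

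Our cores have the form $0\cdots0\,u1\bar v\,0\cdots0$. Within each family below, the lengths of $u$ and $v$ and their numbers of rows of each kind are constant. Every row has written length at least $H$, so $t+t'+1\le Y$. By Lemma 6, one tail therefore tests whether the score reaches a chosen attainable threshold.

**Colours.** The *middle zone* consists of $16P$ consecutive *segments* of length $L$, starting at position $\lfloor n/20\rfloor$. Its length is $O(r^5H)=o(n)$. Written with blocks of length at most 2, either staircase of Lemma 7 takes at most $0.032n$ letters. It therefore fits in the core on each side of the zone, with $L+1$ letters to spare.

Fix a variable order. Take an initial part of it that contains exactly half of the middle zone. Colour the positions in this part red, and all others blue. Consider the matrix indexed by red assignments and blue assignments, with entry 1 for solutions and 0 otherwise. In an unambiguous automaton, each entry is the number of accepting runs. Splitting the runs at the state reached after the red letters shows that the number of states is at least the real rank of this matrix. It remains to find a submatrix of rank $2^{\Omega(rH\log r)}$.

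A segment is *mixed* if it has at least $100H$ positions of each colour. Otherwise it takes the colour of its majority.

**Case 1.** At least $3P$ segments are mixed.

Both $u$ and $v$ start with the staircase of Lemma 7(a), and $v$ stops there. The stack $u$ continues through the middle zone, with one elastic row in each half-segment. These rows are $1^H$, except for $P$ *rounds* of three rows, placed in order in $3P$ distinct mixed segments.

Round $j$ depends on bits $\alpha_{ij},\beta_{ij}$, one pair for each cell $i=1,\dots,H/8$. With $o=8i-8$, its non-empty gaps are:

- in the first row, $[o+2,o+3)$ if $\alpha_{ij}=1$;
- in the second row, $[o+5,o+6)$ if $\beta_{ij}=1$;
- in the third row, $[o+1,o+8)$.

We place the first row in a half-segment with at least $50H$ red positions. Choose red positions $\tau_1<\tau_1'<\tau_2<\dots<\tau'_{H/8}$ in it, at distance at least 20 from each other and from its ends. The block before the variable letter of cell $i$ has its zero at $\tau_i-1$. The variable block has its zero at $\tau_i$ if $\alpha_{ij}=1$, and at $\tau_i'$ otherwise. All other zeros have fixed, isolated positions outside the ranges $[\tau_i-2,\tau_i'+1]$, the last one ending the half-segment. Thus $\alpha$ affects only red letters. We place the second row in the same way, so that $\beta$ affects only blue letters.

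Suppose the profile equals $f_i$ on cell $i$ before round $j$. Within a cell, the first gap ends before the second starts, so (1) cannot add both. After two rows, the value at column $o+1$ is at least $f_i+(\alpha_{ij}\vee\beta_{ij})$. It is at most the maximum of this number and $f_{i+1}+2$, where $f_{H/8+1}=-\infty$. The third row adds 7 to this value and spreads it over the cell.

Initially $f_i=4(H/8-i)$. By induction, the value on cell $i$ after $j$ rounds is at most $4(H/8-i)+8j$, with equality iff $\alpha_{il}\vee\beta_{il}=1$ for all $l\le j$. The stack $v$ contributes $4(i-1)$ opposite cell $i$. Hence the score reaches $H/2-4+8P$ iff
$$\exists i\;\forall j:\quad\alpha_{ij}\vee\beta_{ij}=1.$$

For one cell, the matrix of the condition $\forall j:\alpha_{ij}\vee\beta_{ij}=1$ is a Kronecker power of an invertible $2\times2$ matrix. Its complement has rank at least $2^P-1$. The matrix of non-solutions is the Kronecker product of $H/8$ such complements. The matrix of solutions therefore has rank at least $(2^P-1)^{H/8}-1=2^{\Omega(r^2H)}$.

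**Case 2.** Fewer than $3P$ segments are mixed.

Each colour has $8PL$ positions in the zone. Minority positions of unmixed segments number at most $1600PH=o(L)$. So there are at least $4P+1$ segments of each colour. Cut the zone at the first segment boundary with $2P+1$ segments of one colour on its left. Transposing the matrix if necessary, call this colour red. At least $2P+1$ blue segments lie on the right.

Both stacks start with the staircase of Lemma 7(b), followed by $(1^{\rho-1}0)^H$ with $\rho=r^3$. The rigid rows of $u$ fill the segments left of the cut. Those of $v$, reversed, fill the segments on the right. The central 1 shifts the latter by one position, so only the constant letter $p_0$ of each row leaves its segment.

The *active* rows of $u$ lie in the red segments numbered $2,4,\dots,2P$ from the left. Those of $v$ lie in the blue segments with these numbers from the right. All other rigid rows are $1^L$.

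Divide the $L$ columns into $N=rH$ *slots* of width $\sigma=r^2$. A cell $(c',c]$ becomes the slots $rc'+1,\dots,rc$, on which the profile is initially $N-rc$. Call these slots *good* if $c-c'\le r+1$. For such a cell and $i=1,\dots,r(c-c')\le P$, the $i$th active row of $u$ has one zero in slot $j=rc+1-i$. It is the $\alpha_j$th letter of that slot, where $2\le\alpha_j\le\sigma-2$. There are no other zeros. Each row has at most one zero per cell, hence at most $h$.

By induction on $i$, just before this row the profile equals $N-j$ on slots $rc'+1,\dots,j$. The row raises it by one from the start of the cell up to the $\alpha_j$th column of slot $j$. This does not affect earlier cells, since $N-j+1\le N-rc'$. The final profile at the $l$th column of a good slot $j$ is therefore
$$N-j+[\,l\le\alpha_j\,],$$
where the bracket is 1 if the condition holds and 0 otherwise. On any other slot $j$ the profile is at most $N-j$.

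We build $v$ in the same way, using the letter numbered $\sigma-\beta_j$ in a good slot $N+1-j$. Let $J$ be the set of $j$ such that both $j$ and $N+1-j$ are good. Then $|J|\ge N/2$. At the $l$th column of a slot $j\in J$, the sum in Lemma 6 equals
$$N-1+[\,l\le\alpha_j\,]+[\,l>\beta_j\,].$$
On the other slots it is at most $N$. So the score reaches $N+1$ iff $\alpha_j>\beta_j$ for some $j\in J$.

Call $\xi\in[2,\sigma-2]$ *usable* for $j$ if $\alpha_j=\xi$ puts its zero on a red position and $\beta_j=\xi$ puts its zero on a blue one. The active segments have $O(r^2H)$ minority positions, and each spoils at most one pair $(j,\xi)$. Only $O(H)=o(N)$ slots lose more than $\sigma/4$ values. Thus at least $N/3$ slots of $J$ have at least $\sigma/2$ usable values.

Let $\alpha_j,\beta_j$ range over the usable values on these slots, and set both to 2 elsewhere. The non-solutions are the pairs with $\alpha\le\beta$ in every coordinate. In lexicographic order, their matrix is triangular with unit diagonal. The matrix of solutions has rank at least $(\sigma/2)^{N/3}-1=2^{\Omega(rH\log r)}$. ∎

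## 5 Counting Solutions

Theorem 1 rules out efficient counting through unambiguous automata in general. We now show that the counting problem itself is hard, because the constraint can express longest decreasing subsequences.

**Lemma 8.** Fix $h\ge1$. Let $\pi$ be a permutation of $1,\dots,m$, with some entries marked optional, and let $1\le\kappa\le m$. In polynomial time we can build an instance whose solutions correspond one-to-one to the sets of optional entries that, together with the non-optional entries, contain a decreasing subsequence of length $\kappa$.

*Proof.* Take $L=2m+h+2$ and the stack of rigid rows $1^L,p^{(1)},1^L,\dots,p^{(m)},1^L$, followed by one letter 1. All letters are fixed to 1, except the letter of index $2\pi_i$ in $p^{(i)}$. Its domain is $\{0,1\}$ if $\pi_i$ is optional, and $\{0\}$ otherwise. A zero means that the entry is present.

By (1), the final profile $F(c)$ is the length of a longest decreasing subsequence of present entries whose last entry satisfies $2\pi_i+1\ge c$. Take $y=2m+2$. Lemmas 1 and 5 give $G_y(n)=W_{y-1}(n-L)=F(1)$. We set $z=n-\kappa$. ∎

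We use two published results on planar acyclic digraphs with a source and a sink on the outer face.

- If arcs survive independently with given rational probabilities, computing the probability that a source–sink path survives is #P-hard [Provan, 1986].
- If the source and sink are unique, reachability is the intersection of two linear orders, computable in polynomial time [Kameda, 1975].

*Proof of Theorem 2.* Membership in #P follows from the polynomial propagator.

**Hardness.** Take an instance of Provan's problem and delete all vertices on no source–sink path. We first make every probability $1/2$. The answer is a multiple of $1/Q$, where $Q$ is the product of the denominators. Rounding the probabilities to numbers in $(0,1)$ with polynomially many binary digits changes it by less than $1/(2Q)$, so it can be recovered. Each rounded probability is realized with one arc per digit: adding an arc of probability $1/2$ in series maps $p$ to $p/2$, and in parallel to $(1+p)/2$.

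Give the $i$th vertex in a topological order the level $2i$. Subdivide the arcs so that each goes up one level, and mark one new vertex of each former arc as optional. Let $\kappa$ be the number of levels. The source–sink paths are exactly the chains of $\kappa$ vertices under reachability.

List the vertices in the first of Kameda's orders, and label each by its rank in the reverse of the second. Chains become decreasing subsequences. Lemma 8 then gives an instance whose solutions correspond to the sets of arcs containing a source–sink path.

**Bounded length.** We build an unambiguous automaton with $n^{O(len)}$ states. Let $C_q=n-G_q(n)$. For $\lambda\in\{0,\dots,n+1\}$, put
$$\Lambda(\lambda)=\min_q\bigl(C_q+\lambda(q-y)\bigr).$$
If $C_y$ is finite, then $\Lambda\le C_y$, and Lemma 2 gives equality at $\lambda=C_y-C_{y+1}$. Otherwise $\Lambda(n+1)>n$. So a word is a solution iff $\max\Lambda\le z$.

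For a fixed $\lambda$, let $E(a)=\min_q(a-G_q(a)+\lambda q)$, so that $E(0)=0$ and $\Lambda(\lambda)=E(n)-\lambda y$. The value $E(a)$ is the minimum of $E(s)+a-s+\lambda$ over $\ell(a)\le s<a$, and of $E(a-1)$ if $w_{a-1}=0$. A deterministic automaton computes it by storing the last $len$ letters and values.

Our automaton guesses $\lambda$ and computes $\Lambda$ at $\lambda$ and its neighbours in the range. Since $\Lambda$ is concave, these values show whether $\lambda$ is its least maximizer. It accepts if this holds and $\Lambda(\lambda)\le z$. At most one guess succeeds. Counting the accepting paths that respect the domains takes time $n^{O(len)}$. ∎

Approximate counting is tractable for all parameters. It suffices to apply the randomized approximation scheme of Arenas et al. [2021] to the non-deterministic automaton.

## 6 Conclusion

Tolerating low values and bounding the total length each preserve the small deterministic automaton of Focus. Together they raise its worst-case size to $2^{\Theta(n(\log\log n)^2/\log n)}$, and neither unambiguity nor reordering the variables avoids this. Auxiliary variables that mark the cover remain a compact way to filter, but such a model counts covers rather than solutions. Our worst case uses values of $h$ and $len$ within polylogarithmic factors of $n$. The exact size for fixed $h$ and unbounded $len$ remains open.

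## References

- I. Abío, R. Nieuwenhuis, A. Oliveras, E. Rodríguez-Carbonell and V. Mayer-Eichberger. A new look at BDDs for pseudo-Boolean constraints. *JAIR* 45, 2012.
- A. Aggarwal, B. Schieber and T. Tokuyama. Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. *Discrete Comput. Geom.* 12, 1994.
- M. Arenas, L. A. Croquevielle, R. Jayaram and C. Riveros. #NFA admits an FPRAS: efficient enumeration, counting, and uniform generation for logspace classes. *J. ACM* 68, 2021.
- N. Beldiceanu, M. Carlsson and T. Petit. Deriving filtering algorithms from constraint checkers. *CP*, 2004.
- Y. Dinitz, M. Elkin and S. Solomon. Shallow, low, and light trees, and tight lower bounds for Euclidean spanners. *FOCS*, 2008.
- T. Kameda. On the vector representation of the reachability in planar directed graphs. *Inf. Process. Lett.* 3, 1975.
- G. Katsirelos, N. Narodytska and T. Walsh. Reformulating global grammar constraints. *CPAIOR*, 2009.
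- N. Narodytska, T. Petit, M. Siala and T. Walsh. Three generalizations of the FOCUS constraint. *IJCAI*, 2013. Extended version in *Constraints* 21, 2016.
- G. Pesant. A regular language membership constraint for finite sequences of variables. *CP*, 2004.
- G. Pesant, C.-G. Quimper and A. Zanarini. Counting-based search: branching heuristics for constraint satisfaction problems. *JAIR* 43, 2012.
- T. Petit. FOCUS: a constraint for concentrating high costs. *CP*, 2012.
- J. S. Provan. The complexity of reliability computations in planar and acyclic graphs. *SIAM J. Comput.* 15, 1986.
- E. M. Schmidt. *Succinctness of Descriptions of Context-Free, Regular, and Finite Languages*. PhD thesis, Cornell University, 1978.

## Appendix

### A Proof of Lemma 1

By maximality of $R_{q-1}$, the letter of index $R_{q-1}$ is 1. A gap with $b\ge a$ therefore has $e>R_{q-1}$. If $W_{q-1}(\ell(e))$ is finite, it equals $G_{q-1}(s)$ for some $s\in[\ell(e),R_{q-1}]$. Appending $[s,e)$ gives a $q$-cover of $w[0,b)$ with the stated gain.

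Conversely, take $b\ge a$ and a $q$-cover of $w[0,b)$ with gain $W_q(a)$. Its last interval $[s,e)$ contains a 1, since $b>R_{q-1}$. If $[e,b)$ were not a gap, we could improve the gain by decreasing $e$ or increasing $b$. The gain is at most $G_{q-1}(s)+b-e$, and $s\ge\ell(e)$. ∎

### B Proof of Lemma 2

We show that for $a\le b$ and $q<q'$,
$$G_{q'}(a)+G_q(b)\le G_{q'-1}(a)+G_{q+1}(b).\tag{2}$$
Write a $q'$-cover of $w[0,a)$ as $(0,s_1,e_1,\dots,a)$. Write a $q$-cover of $w[0,b)$ in the same way, adding one empty interval at 0 and $q'-q-1$ empty intervals at $b$. Take the coordinatewise minimum and maximum of these two sequences.

In either result, the range between two consecutive entries is contained in the corresponding range of one of the original sequences. So it is admissible, or free of ones, as required. The minimum covers $w[0,a)$ and its first interval is empty. The maximum covers $w[0,b)$ and its last $q'-q-1$ intervals are empty. The sum of the gains is unchanged, which proves (2).

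Taking $a=b$ and $q'=q+2$ gives concavity. For the drops, note that $\Delta_q(a)=\max(0,G_q(a)-W_q(a+1))$. Choose $b>a$ with $G_q(b)=W_q(a+1)$. By (2),
$$G_{q+1}(a)-W_{q+1}(a+1)\le G_{q+1}(a)-G_{q+1}(b)\le G_q(a)-G_q(b).$$
Hence $\Delta_{q+1}(a)\le\Delta_q(a)$. ∎

### C Proof of Lemma 4

Let $V_t$ be the set of values of $W_t$ on layer $t$. Then $V_0=\{R_0\}$. For $1\le t\le T$, Lemma 1 writes each $\gamma\in V_t$ as $W_{t-1}(\ell(e))+b-e$, for a gap with $R_{t-1}<e\le b\le R_t$. We have $\ell(e)\le R_{t-1}$ because the value is finite, and $\ell(e)>R_{t-2}$ because $e>R_{t-1}$. Thus $W_{t-1}(\ell(e))\in V_{t-1}$.

Join the node $(t,\gamma)$ to the parent $(t-1,W_{t-1}(\ell(e)))$ by an edge of weight $b-e$. This gives a tree of depth $T$. Different edges use different gaps, so it has at most $n+1$ nodes and total weight at most $n$.

**Number of corners.** There are at most $|V_{T-1}|+|V_T|$ corners. A layer consists of one admissible interval and a run of zeros, so it has at most $h+1$ non-empty gaps. Edges of weight zero preserve the value, and hence $|V_t|\le|V_{t-1}|+h+1$.

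If $|V_t|=\kappa>2$, then $|V_{t-j}|\ge\kappa/2$ for $0\le j\le\kappa/(2h+2)$. These levels exist because $|V_0|=1$. It follows that $\kappa^2/(4h+4)\le n+1$.

**Total height.** Fix a layer $t$, and let $M$ be the total height of its low corners. The ranges $(W_t(a+1),W_t(a)]$ of these corners are disjoint and contain $M$ integers.

For such an integer $\xi$, let $\gamma_0\le\dots\le\gamma_t=W_t(a+1)$ be the values on the path from the root. Let $g_i=\gamma_i-\gamma_{i-1}$. Since $1\le\xi-\gamma_t\le\sqrt n$,
$$\ln\frac{\xi-\gamma_0}{\sqrt n}\le\sum_{i=1}^t\ln\left(1+\frac{g_i}{\xi-\gamma_i}\right).$$
The terms with $\xi-\gamma_i>Tg_i$ sum to at most 1. Charge each other term to its edge. Over all $\xi$, an edge of weight $g$ receives at most
$$\sum_{d=1}^{Tg}\ln\left(1+\frac gd\right)=\ln\binom{(T+1)g}{g}\le g\,(1+\ln(T+1)).$$
The numbers $\xi-\gamma_0$ are distinct positive integers, so their logarithms sum to at least $M\ln M-M$. Therefore
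$$M\left(\ln M-\tfrac12\ln n-2\right)\le n\,(1+\ln(T+1)).$$
If $M>n^{3/4}$, this gives $M=O(n\log(T+1)/\log n)$. Otherwise the bound is immediate. ∎

### D Proof of Lemma 5

We use induction on the rows, without using the condition on the last rigid row. Initially $R_0=0$ and $W_0(0)=0$. In the first row $\ell(e)=0$ for every gap, which corresponds to the zero profile.

**Case 1.** The row is elastic. The longest admissible interval from its start stops just before its last letter, which is its $H$th zero. A 1 follows the row, so $R_t$ is the end of the row.

Let $e$ follow a 1 of block $c$. The row has $c-1$ zeros before $e$, so an interval ending at $e$ may contain $H-c$ zeros of the previous row. Hence $\ell(e)$ is the end of block $c$ of that row. The length bound holds because the interval meets only $H$ blocks.

The gap after the last 1 of block $c$ corresponds to a gap $[c,b)$ of the row. It has length $b-c+1$ and ends with block $b$. The other gaps of block $c$ are empty, end earlier and have the same $\ell(e)$, so they can be ignored. Lemma 1 thus gives (1) plus one.

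**Case 2.** The row is rigid. It is admissible, has length $L$ and is followed by a 1. So $R_t$ is its end.

If the previous row is rigid, the two rows contain at most $h$ zeros, and $\ell(e)=e-L$. If it is $(1^{\rho-1}0)^H$, the same formula holds except at columns below $\rho$. There $\ell(e)$ is the end of its first block, where $W_{t-1}$ has the same value as at $e-L$. Lemma 1 thus gives (1). ∎

### E Proof of Lemma 6

Let $[s,e)$ be interval number $t+1$ of the cover. By Lemma 5, applied from both ends, it contains the central 1. The best gain for this choice is $G_t(s)$ plus the corresponding quantity in the reversed word. Shrinking the interval keeps it admissible, so we may replace $G$ by $W$ on both sides when maximizing.

An admissible interval cannot contain the central 1 and a whole last row. Its ends therefore correspond to columns $c,c'\in[1,d]$ as in Lemma 5, with gain $\varepsilon+F(c)+F'(c')$.

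For rigid rows, the interval has no zeros and length $2L+1-c-c'$. For elastic rows, we may take the ends at the ends of their blocks. The interval then has $2H-c-c'$ zeros and length at most $L$. In both cases it is admissible iff $c+c'\ge d+1$. As profiles are non-increasing, we may take equality. ∎

### F Proof of Lemma 7

The zero profile is a staircase with one cell. In any cells $(c',c]$ of our choice, pick an integer $\delta\ge1$ such that $\theta\delta$ is an integer and $(\theta+1)\delta<c-c'$. Consider the row whose non-empty gaps are the intervals $[c-(\theta+1)\delta,\;c-\delta)$. Each gap starts at a column of its cell. In (1) it offers the value $\theta(H-c)+\theta\delta$ to all columns up to $c-\delta$. The result is the staircase in which each chosen cell is split at $c-\delta$.

For (a), take $\theta=1/2$ and halve every cell until the width is 8.

For (b), take $\theta=r$. In each row, split every cell of width $d\ge r+2$, using $\delta=\lfloor(d-1)/(r+1)\rfloor\ge d/(2r+2)$. The sum of $d\log d$ over the cells starts at $H\log H$ and stays non-negative. Each split lowers it by at least $\delta\log(d/\delta)\ge\delta\log r$.

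While cells of width at least $r+2$ contain more than $H/4$ columns, each row therefore lowers the sum by at least $H\log r/(8r+8)$. This bounds the number of rows. The left part of a split cell has width greater than $r$, so there are always fewer than $H$ cells. ∎
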